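# Minimax Rates for Individualized Regression: Prediction and Learned Localization with Diagonalized Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

In individualized regression, a response depends on $s$ rows of a $p\times d$ covariate matrix, and the positions of these rows change between observations. Peng, Lin, Wang and Feng (2026) fit this model by diagonalized attention. They bound the excess risk by $\sqrt{sd^2\log n/n}$ plus a localization error, assuming that the empirical loss converges uniformly at that rate. We remove this assumption, weaken the separation and design conditions, and determine the minimax excess risk up to universal constants. The rate is sharp jointly in the sample size, both dimensions, the number of heads, the signal scale, the noise level and the probability of a ranking error. For fixed dimensions and scales, its estimation part is of order $(\log n)/n$. The upper bound holds for all parameter values and is attained by the median of three attention fits with unconstrained query–key matrices. The lower bound holds whenever $d\ge6$ and $p\ge2s^2$. We also prove that fitted heads recover the latent rows, and that the original estimator has a fast rate under the conditions that were used to verify its slow rate.

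## 1 Introduction

A sentence or an image is usually passed to a predictor as a list of token or patch embeddings. Often only a few of these vectors affect the response, and they occupy different places in different inputs. The predictor must then learn both where to look and what to do with the vectors it finds. This paper determines the statistical cost of doing so.

Our starting point is the work of Peng et al. (2026). They score every row by a quadratic form, pool the rows with softmax weights, and regress on the pooled features. Their localization theorems show that good query–key matrices exist. Their prediction theorem bounds the estimation error by $\sqrt{D\log n/n}$, where $D=sd^2+sd$, but takes uniform convergence at this rate as a hypothesis. It comes with no lower bound and no guarantee for the rows chosen by the fitted model.

Related token-selection problems have been studied under Gaussian designs, at the population level by Marion et al. (2025) and in proportional asymptotics by Barnfield et al. (2025), Duranthon et al. (2026) and Catteau et al. (2026). Zucker et al. (2026) give minimax bounds for multi-head pairwise interactions without softmax normalization. Their bounds match up to logarithms in a regime where matrix estimation is not the dominant cost. Yang et al. (2026) nearly determine the VC dimension of hard-attention transformers. None of these results gives the minimax risk of the present model.

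We find this risk, including all logarithmic factors. Our only structural requirement is that some quadratic score usually ranks each active row first. Rows may be arbitrarily dependent within an observation, observations need not be identically distributed, and inactive rows need no moments.

The proofs build on several earlier ideas. Combining three independent fits and bounding their pairwise overlaps is the majority-of-three method of Aden-Ali et al. (2024). It was developed for margin classifiers by Høgsgaard and Larsen (2025), for interpolating regressors by Høgsgaard et al. (2026), and in high probability by Rawal and Zhivotovskiy (2026). We need a version for noisy responses and unequal distributions. Srebro et al. (2010) showed that, up to logarithms, the squared Rademacher complexity controls noiseless regression, which explains why one of our terms does not grow with the number of heads. Counting sign patterns of scores, and storing one row address in each weight, both appear in Yang et al. (2026).

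Section 2 fixes the model and Section 3 defines the estimator. Section 4 states the results, which are proved in the supplementary material. The results are statistical: we make no claim of efficient computation and report no experiments.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $[z]_b=\max\{-b,\min(z,b)\}$. The sub-Gaussian norm is $\|U\|_{\psi_2}=\inf\{a>0:\mathbb E e^{U^2/a^2}\le2\}$. Unless stated otherwise, $C$ and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ are universal. Define
$$\phi(0)=0,\qquad \phi(t)=t\log(e/t)\ \ (0<t\le1),\qquad \phi(t)=1\ \ (t>1).$$
This function is nondecreasing, concave and subadditive.

## 2 Individualized regression

We observe independent pairs $(X^{(i)},y^{(i)})$, $i\in[n]$. The matrix $X^{(i)}$ has at most $p$ rows $x^{(i)}_j\in\mathbb R^d$, where $p\ge2$. It has $s$ distinct unobserved active locations $j_{i,1},\dots,j_{i,s}$, which may be random. The response is
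$$y^{(i)}=\mu^{(i)}+\xi^{(i)},\qquad \mu^{(i)}=\sum_{k=1}^s\beta_k^\top x^{(i)}_{j_{i,k}},\tag{1}$$
where $\xi^{(i)}\sim N(0,\sigma^2)$, $\sigma>0$, is independent of the covariates and locations.

For a fixed predictor $f$, the excess risk over an oracle that knows the coefficients and the locations is
$$\mathcal E(f)=\frac1n\sum_{i=1}^n\mathbb E\{f(X^{(i)})-\mu^{(i)}\}^2 .$$
This is the quantity $\mathcal L-\mathcal L^*$ of Peng et al. For a fitted predictor it is evaluated on an independent copy of the sample. Throughout,
$$m=d^2\log p .$$

## 3 Diagonalized attention and a median of three fits

### 3.1 Diagonalized attention

A matrix $W\in\mathbb R^{d\times d}$ gives row $j$ the score $\psi_j=x_j^\top Wx_j$ and the weight $\kappa_j(X;W)=e^{\psi_j}/\sum_le^{\psi_l}$. Peng et al. use the predictor
$$z(X;\theta)=\sum_{k=1}^s\sum_j\kappa_j(X;W_k)\,v_k^\top x_j,\qquad\theta=(v_k,W_k)_{k\le s},$$
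and let $\hat\theta$ minimize the mean squared residual $\mathcal L_n$ over a set $\Theta$. Their Theorem 4.8 assumes
$$\sup_{\theta\in\Theta}|\mathcal L_n(\theta)-\mathbb E\mathcal L_n(\theta)|=O_{\mathbb P}\big(\sqrt{D\log n/n}\big),\tag{2}$$
together with the conditions recalled in Section 4.2. Its conclusion is
$$\mathcal E(\hat\theta)=O_{\mathbb P}\Big[\sqrt{\frac{D\log n}{n}}+s^2d\Big\{(d+\log p)\varepsilon^2+\eta\Big(d+\log\frac p\eta\Big)\Big\}\Big].\tag{3}$$
Here $\varepsilon$ and $\eta$ are the accuracy and the failure probability of an ideal set of attention weights.

### 3.2 Clipped heads and the median estimator

A *head of level* $b\ge0$ is a function
$$h(X)=\sum_j\kappa_j(X;W)\,[v^\top x_j+t]_b ,$$
where $W$, $v$ and $t$ are unrestricted. In the *soft* version, $\kappa$ is the softmax above. In the *hard* version, it puts all its mass on the first row of maximal score. Everything below applies to both versions unless one is specified.

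For $S\subseteq[n]$, measure the size of a head by
$$|h|_S=\Big\{\frac1{|S|}\sum_{i\in S}\sum_j\kappa_j(X^{(i)};W)\,[v^\top x_j^{(i)}+t]_b^4\Big\}^{1/4}.$$
Given tuning parameters $L>0$ and $\eta\in[0,1]$, put
$$\tau=\min\{1,\eta+m/n\},\qquad\lambda=\sqrt{\log(e/\tau)}.$$
Let $\mathcal F_S$ consist of the functions $c+\sum_{k=1}^sh_k$, with $c\in\mathbb R$, whose heads and levels satisfy
$$\sum_kb_k\le\lambda L,\qquad\sum_k|h_k|_S\le2L .$$
Let $\hat f_S$ minimize the mean squared residual on $S$ over $\mathcal F_S$, up to an additive error $L^2/n$.

The estimator $\hat f$ is built in three steps.

1. Assign each index independently and uniformly to one of three groups $J_1,J_2,J_3$.
2. Retain each index independently with probability $1/2$, and let $S_a$ be the retained part of $J_a$.
3. If $n<m$, or if some $|S_a|<n/12$, output the sample mean $\bar y$. Otherwise output
$$\hat f(X)=\operatorname{median}\{\hat f_{S_1}(X),\hat f_{S_2}(X),\hat f_{S_3}(X)\}.$$

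The second step is what lets us treat observations with different distributions. The procedure does not use $\sigma$.

## 4 Optimal prediction and learned localization

### 4.1 The minimax prediction risk

**Assumption 4.1 (Ranking).** There are matrices $W_1,\dots,W_s$ such that, for every $i$ and $k$, with probability at least $1-\eta$ the index $j_{i,k}$ is the unique maximizer of $x_j^{(i)\top}W_kx_j^{(i)}$.

**Assumption 4.2 (Signal scale).** There are numbers $c_k\in\mathbb R$ and $L_k\ge0$ with $\sum_kL_k\le L$ such that $\|\beta_k^\top x^{(i)}_{j_{i,k}}-c_k\|_{\psi_2}\le L_k$ for all $i$ and $k$.

The first assumption asks for no margin, and the second involves only the active rows. Let $\mathcal P$ be the class of models (1) that satisfy both. Define
$$\mathfrak r=L^2\phi\Big(\eta+\frac{d^2\log p}{n}\Big)+\min\Big\{\frac{\sigma^2sd^2}{n}\log\Big(p+\frac{nL^2}{\sigma^2d^2}\Big),\ \sigma L\sqrt{\frac{d^2\log p}{n}},\ L^2\Big\}+\frac{\sigma^2}{n}.\tag{4}$$

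**Theorem 4.3 (Minimax excess prediction risk).**

(a) For all $n,d,p,s,L,\sigma$ and $\eta$,
$$\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat f)\lesssim\mathfrak r .$$

(b) If $d\ge6$ and $p\ge2s^2$, then every estimator $\tilde f$, of any form, satisfies
$$\sup_{\mathcal P}\mathbb E\,\mathcal E(\tilde f)\gtrsim\mathfrak r .$$

The first term of (4) is the cost of selecting wrong rows, and it remains as the noise vanishes. The second is the cost of noise, and the third is the cost of the unknown mean response.

**Remark 4.1 (The role of the number of heads).** At a fixed total scale $L$, the parameter count $sd^2$ appears only in one entry of the noise term. If $L\asymp1$ and $\sigma\lesssim1$, the risk vanishes as soon as $\eta\to0$ and $d^2\log p=o(n)$, however large $s$ is. In the range of part (b), these two conditions are also necessary. The change of regime inside the minimum resembles that between linear and convex aggregation (Tsybakov, 2003).

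### 4.2 Prediction under score separation

Let $\mathcal P_0$ be the class of models (1) that satisfy the model conditions of Theorem 4.8 in Peng et al., without (2). We read all distributional statements conditionally on the active locations, as their localization proofs do. For fixed positive constants $K_X,C_\mu,C_\beta$, the conditions are as follows.

- The law of the $k$th active row depends neither on $i$ nor on the locations.
- Every centered row has sub-Gaussian norm at most $K_X$ in each direction. The row means have diameter at most $C_\mu\sqrt d$, and $\|\beta_k\|_2\le C_\beta\sqrt d$.
- For some $W_1,\dots,W_s$ and $r>0$, the expected $W_k$-score of the $k$th active row exceeds that of every other row by at least $4r$. With probability at least $1-\eta$, all scores of an observation lie within $r$ of their expectations.

Their further lower bound on the gap, which involves $\varepsilon$, can always be met by rescaling the $W_k$. The third condition implies Assumption 4.1. The first two imply Assumption 4.2 with $L=K_XC_\beta s\sqrt d$.

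**Corollary 4.4 (Minimax risk under score separation).** Let $\sigma^2\le sd$, $d\ge6$ and $p\ge2s^2$. With constants depending only on $K_X,C_\mu,C_\beta$,
$$\inf_{\tilde f}\sup_{\mathcal P_0}\mathbb E\,\mathcal E(\tilde f)\asymp s^2d\;\phi\Big(\eta+\frac{d^2\log p}{n}\Big).$$
The upper bound does not need the restrictions on $d$ and $p$.

**Remark 4.2 (Comparison with (3)).** The term in $\varepsilon$ disappears. The term $s^2d\,\eta\{d+\log(p/\eta)\}$ becomes $s^2d\,\eta\log(e/\eta)$, which cannot be improved.

The estimation term in (3) shows no signal scale because (2) absorbs it. Peng et al. verify (2) in their Proposition S3.4, under a normalization that forces $L,\sigma=O(1)$ when $\Theta$ contains the true coefficients. In that normalization, Theorem 4.3 gives
$$\mathbb E\,\mathcal E(\hat f)=O\Big\{\phi(\eta)+\frac{D\log p\,\log(en)}{n}\Big\}.$$
Some dependence on scale is unavoidable once (2) is dropped. For $s=1$, $p=2$, $\sigma=1$, $\eta=0$ and $n=d^3$, we have $\sqrt{D\log n/n}\to0$, while the minimax risk over $\mathcal P_0$ is of order $\log d$.

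The original estimator also does better than (3). The next result follows from a standard exponential-moment argument. Its hypotheses are assumed or derived in Proposition S3.4 of Peng et al.

**Proposition 4.5 (A fast rate for the original estimator).** Let $n\ge2$, and suppose that, uniformly in $i$:

1. $|y^{(i)}|+\sup_{\theta\in\Theta}|z(X^{(i)};\theta)|$ has $\psi_2$-norm $O(1)$;
2. the $i$th squared loss is Lipschitz in $\theta$, with a Lipschitz constant of mean $O(1)$, for a metric in which $\Theta$ has a $1/n$-net of log-cardinality $O(D\log n)$.

Then
$$\mathbb E\,\mathcal E(\hat\theta)\le4\inf_{\theta\in\Theta}\mathcal E(\theta)+O\Big(\frac{D\log^2n}{n}\Big).$$

Under the conditions for (3), their Proposition S3.3 bounds this infimum by the second term of (3). The first term of (3) is therefore squared, up to a logarithm. We do not know whether a single least squares fit attains (4).

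### 4.3 Localization by the fitted heads

Good prediction does not imply localization if the signal can be computed from the other rows. We exclude this by a small-ball condition in the spirit of Mammen and Tsybakov (1999). Let $X^{(i)}_{-k}$ be $X^{(i)}$ with its $k$th active row deleted.

**Assumption 4.6 (No redundant active row).** For some $\omega>0$, all $i$ and $k$, all measurable $G$ and all $t>0$,
$$\mathbb P\{|\mu^{(i)}-G(X^{(i)}_{-k})|\le t\}\le t/\omega .$$

This holds if, given the locations and the other rows, $\beta_k^\top x^{(i)}_{j_{i,k}}$ has density at most $1/(2\omega)$. A conditionally Gaussian law with variance at least $\omega^2$ is one example.

Use hard heads. Let $\hat{\mathcal S}(X)$ be the set of at most $s$ rows selected by the first fit that attains the median at $X$. Take it to be empty if the estimator outputs $\bar y$.

**Theorem 4.7 (Learned localization).** Under Assumptions 4.1, 4.2 and 4.6, for every $k$ and for an independent copy of the sample,
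$$\frac1n\sum_{i=1}^n\mathbb P\{j_{i,k}\notin\hat{\mathcal S}(X^{(i)})\}\lesssim(\mathfrak r/\omega^2)^{1/3}.$$
The exponent $1/3$ is optimal. For $(s,p,d,L,\eta,\omega)=(1,2,3,1,0,1/4)$ and $n\ge\sigma^2$, every rule that selects one row has worst-case error $\gtrsim(\sigma^2/n)^{1/3}$.

---

# Supplementary material

Section S1 proves the upper bound and Section S2 the lower bound. Section S3 treats score separation and the original estimator, and Section S4 treats localization.

All maps below are Borel in the parameters and the data. Suprema are therefore universally measurable, and we choose the near-minimizers to be so as well. We write $\mathcal N(\epsilon,T)$ for a covering number. Requiring the centers to lie in $T$ costs only a factor of two in the radius.

Besides symmetrization, we use three published facts.

- **Sign patterns.** Any $K\ge\nu$ affine functions on $\mathbb R^\nu$ realize at most $(8eK/\nu)^\nu$ sign vectors in $\{-1,0,1\}^K$ (Warren, 1968; Goldberg and Jerrum, 1995).
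- **Chaining.** If $\boldsymbol\varepsilon$ has independent Rademacher or standard normal entries, then
$$\mathbb E\sup_{t,t'\in T,\ \|t-t'\|_2\le r}\boldsymbol\varepsilon^\top(t-t')\lesssim\int_0^r\sqrt{\log\mathcal N(u,T)}\,du$$
(van der Vaart and Wellner, 1996, Corollary 2.2.8).
- **Contraction.** For Rademacher signs, $\mathbb E\sup_{t\in T}\big|\sum_i\varepsilon_i|t_i|\big|\le2\,\mathbb E\sup_{t\in T}|\sum_i\varepsilon_it_i|$ (Ledoux and Talagrand, 1991, Theorem 4.12).

## S1 Proof of the upper bound

### S1.1 The entropy of one head

Let $\mathcal H$ be the set of heads of level at most one. It is symmetric and contains the constants in $[-1,1]$. A head of level $b$ belongs to $b\mathcal H$.

**Lemma S1.1.** For every finitely supported probability measure $Q$ on matrices with at most $p$ rows, and every $0<\epsilon\le1$,
$$\log\mathcal N(\epsilon,\mathcal H,L^2(Q))\lesssim d^2\log(p/\epsilon).$$

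*Proof.* Put $\gamma=\epsilon/16$ and $G=\{\gamma l:l\in\mathbb Z,\ |l|\le\lceil p/\gamma^2\rceil\}$. For a fixed $X$, consider
$$\psi_j-\psi_{j'}-g,\qquad v^\top x_j+t-g,\qquad b-g\qquad(g\in G).$$
These are $K\le Cp^3/\epsilon^2$ affine functions of the $\nu=d^2+d+2$ parameters. We first show that two heads giving the same signs have outputs at $X$ within $\epsilon/2$.

Their levels differ by at most $\gamma$, and their clipped values differ by at most $2\gamma$. Since $0\in G$, they have the same first maximizing row $j_0$. This settles the hard case.

In the soft case, put $e_j=\exp(\psi_j-\psi_{j_0})$, and define $e_j'$ likewise for the second head. Either $|\log e_j-\log e_j'|\le\gamma$, or both numbers are at most $e^{-p/\gamma}\le\gamma/p$. As $\|e\|_1\ge1$,
$$\|e-e'\|_1\le2\gamma\|e\|_1+\gamma\le3\gamma\|e\|_1 .$$
Normalizing gives $\|\kappa-\kappa'\|_1\le6\gamma$. The outputs thus differ by at most $8\gamma=\epsilon/2$.

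We now use the sampling argument of Dudley (1978). Take $M$ heads at pairwise $L^2(Q)$-distance greater than $\epsilon$. We may assume $u=\nu^{-1}\log M\ge1$. Heads in $\mathcal H$ are bounded by one, so each pair differs by more than $\epsilon/2$ with $Q$-probability at least $\epsilon^2/8$. By a union bound, some sample of $N=\lceil16\epsilon^{-2}\log M\rceil$ matrices exhibits such a difference for every pair.

The $M$ heads then have distinct sign vectors on this sample, so $M\le(8eKN/\nu)^\nu$. This gives $e^u\le Cp^3\epsilon^{-4}u$. Since $u\le e^{u/2}$, we obtain $u\lesssim\log(p/\epsilon)$. ∎

Fix matrices $X_i$ and weights $w_i$. Apply the lemma with $Q\propto\sum_iw_i^2\delta_{X_i}$, and then apply chaining. A linear functional has the same supremum over a set and over its convex hull, so
$$\mathbb E\sup_{g\in\operatorname{conv}\mathcal H}\Big|\sum_i\varepsilon_iw_ig(X_i)\Big|\lesssim\sqrt m\,\|w\|_2 .\tag{S1}$$

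### S1.2 Approximation error

Note that $\lambda^2\tau=\phi(\tau)=\phi(\eta+m/n)\gtrsim1/n$. Write $\|\cdot\|_S$ and $\langle\cdot,\cdot\rangle_S$ for the norm and inner product averaged over $S$. Jensen's inequality gives $\|h\|_S\le|h|_S$.

**Lemma S1.2.** There is a nonrandom $f^*=c^*+\sum_kh_k^*$, with levels summing to at most $\lambda L$, such that
$$\mathbb E\{f^*(X^{(i)})-\mu^{(i)}\}^2\le9L^2\phi(\tau)\quad\text{for every }i.$$
For each fixed $S$ with $|S|\ge n/12$, there is also an $f^\circ\in\mathcal F_S$, depending only on the covariates, with $\mathbb E\|f^\circ-f^*\|_S^2\lesssim L^2/n$.

*Proof.* Let $c^*=\sum_kc_k$. If $L_k=0$, set $h_k^*=0$. Otherwise give $h_k^*$ the parameters $(AW_k,\beta_k,-c_k,\lambda L_k)$, with $A>0$. For a given $i$ and $k$, put
$$U=(\beta_k^\top x^{(i)}_{j_{i,k}}-c_k)/L_k,\qquad\Omega=1-\kappa_{j_{i,k}}(X^{(i)};AW_k)\in[0,1].$$
By Assumption 4.1 and dominated convergence, a sufficiently large $A$ gives $\mathbb E\Omega\le\tau$ for all $i$ and $k$. Moreover,
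$$|h_k^*(X^{(i)})/L_k-U|\le(|U|-\lambda)_++2\lambda\Omega .$$
The tail bound $\mathbb P(|U|>u)\le2e^{-u^2}$ gives $\mathbb E(|U|-\lambda)_+^2\le2e^{-\lambda^2}\le\tau$. The right side therefore has root mean square at most $3\lambda\sqrt\tau$. Minkowski's inequality over $k$ proves the first claim.

Next, $Z_k=|h_k^*|_S^4/L_k^4$ is an average of independent nonnegative terms, each at most $U^4+\lambda^4\Omega$. We have
$$\mathbb EU^4\le2,\qquad\mathbb EU^8\le24,\qquad\lambda^4\tau\le4/e,\qquad\lambda^8\tau\lesssim1.$$
Hence $\mathbb EZ_k\le16$ and $\operatorname{Var}Z_k\lesssim1/n$. Also $(Z_k^{1/4}-2)_+\le(Z_k-16)_+\le|Z_k-\mathbb EZ_k|$.

Put $H=\sum_k|h_k^*|_S$. Minkowski's inequality gives $\mathbb E(H-2L)_+^2\lesssim L^2/n$. The function
$$f^\circ=c^*+\min\{1,2L/H\}\sum_kh_k^*$$
belongs to $\mathcal F_S$ and satisfies $\|f^\circ-f^*\|_S\le(H-2L)_+$. ∎

### S1.3 Estimation error on the training sample

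**Lemma S1.3.** For each fixed $S$ with $|S|\ge n/12$, we have $\mathbb E\|\hat f_S-f^*\|_S^2\lesssim\mathfrak r$.

*Proof.* Put $\Delta=\hat f_S-f^\circ$. Lemma S1.2 gives $\mathbb E\|f^\circ-\mu\|_S^2\lesssim L^2\phi(\tau)$ and reduces the claim to a bound on $\mathbb E\|\Delta\|_S^2$.

Condition on the covariates and locations. Let $\Pi$ subtract the mean over $S$, let $\bar\xi$ be the mean noise over $S$, and put $T=\{\Pi(f-f^\circ):f\in\mathcal F_S\}$. Near-optimality gives
$$\|\hat f_S-\mu\|_S^2\le\|f^\circ-\mu\|_S^2+2\langle\xi,\Delta\rangle_S+L^2/n .$$
Consequently $\|\Delta\|_S^2\le4\|f^\circ-\mu\|_S^2+4\langle\xi,\Delta\rangle_S+2L^2/n$. Double this inequality, subtract $\|\Delta\|_S^2$, and maximize over the mean of $\Delta$. The result is
$$\|\Delta\|_S^2\le8\|f^\circ-\mu\|_S^2+\frac{4L^2}n+16\bar\xi^2+V,\qquad V=\sup_{t\in T}\{8\langle\xi,t\rangle_S-\|t\|_S^2\}.\tag{S2}$$

Let $\mathcal U$ be the set of heads, of any level, with $|h|_S\le1$. Lowering the level of such a head to $\min(b,2/\epsilon)$ changes it by at most $\epsilon/2$ in $\|\cdot\|_S$. This follows from Jensen's inequality and $z^2\mathbf 1\{|z|>2/\epsilon\}\le\epsilon^2z^4/4$. Lemma S1.1 at scale $\epsilon^2/4$ now gives
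$$\log\mathcal N(\epsilon,\mathcal U,\|\cdot\|_S)\lesssim d^2\log(p/\epsilon),\qquad0<\epsilon\le1.\tag{S3}$$
On $S$, every member of $\mathcal F_S$ is a constant plus $\sum_ka_kh_k$, with $h_k\in\mathcal U$, $a_k\ge0$ and $\sum_ka_k\le2L$. We treat the three entries of the minimum in (4) in turn.

*First entry.* Cover the coefficients $(a_k)$ in $\ell_1$, and cover each head using (S3). This gives
$$\log\mathcal N(r,T,\|\cdot\|_S)\lesssim sd^2\log(pL/r),\qquad0<r\le L .$$
Take an $r$-net $T_r\subseteq T$ of this size. If $\|t-t'\|_S\le r$, then $\|t\|_S^2\ge\|t'\|_S^2/2-r^2$. Therefore
$$V\le r^2+\max_{t'\in T_r}\{8\langle\xi,t'\rangle_S-\tfrac12\|t'\|_S^2\}+8\sup_{t,t'\in T,\ \|t-t'\|_S\le r}\langle\xi,t-t'\rangle_S .$$
Each variable $Y$ in the maximum satisfies $\mathbb E\exp\{|S|Y/(64\sigma^2)\}=1$. The maximum thus has mean at most $64\sigma^2\log|T_r|/|S|$. By chaining, the supremum has mean $\lesssim\sigma r\sqrt{sd^2\log(pL/r)/n}$. Hence
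$$\mathbb EV\lesssim r^2+\frac{\sigma^2sd^2}{n}\log\frac{pL}{r}.$$
The choice $r=\min\{L,\sigma d/\sqrt n\}$ gives the first entry.

*Second entry.* Since $\langle\xi,\Pi f^\circ\rangle_S$ has mean zero, (S3) and chaining give
$$\mathbb EV\le16L\,\mathbb E\sup_{h\in\mathcal U}\langle\xi,\Pi h\rangle_S\lesssim\sigma L\sqrt{m/n}.$$

*Third entry.* Here we argue without (S2). We have $\|\Pi\Delta\|_S\le4L$. The intercept is free, so the means of $\hat f_S$ and $y$ over $S$ differ by at most $L/\sqrt n$. The mean of $\Delta$ is therefore at most $|\bar\xi|+\|f^\circ-\mu\|_S+L/\sqrt n$ in absolute value. Taking full expectations gives $\mathbb E\|\Delta\|_S^2\lesssim L^2+\sigma^2/n$.

The smallest of the three bounds proves the lemma. ∎

### S1.4 Completion of the proof

*Proof of Theorem 4.3(a).* Assumption 4.2 gives $\mathbb E(\mu^{(i)}-c^*)^2\le L^2$, so $\mathbb E\,\mathcal E(\bar y)\le4L^2+2\sigma^2/n$. This settles the case $n<m$.

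Assume $n\ge m$. By Chebyshev's inequality, the probability that some $|S_a|<n/12$ is at most $60/n$. This event is independent of the data, so it contributes $\lesssim\mathfrak r$ to the risk.

Put $g_S=\hat f_S-f^*$ if $|S|\ge n/12$, and $g_S=0$ otherwise. Let $P_i$ be the law of $X^{(i)}$. By Lemma S1.2, it remains to prove
$$\mathbb E\sum_{i=1}^nP_i\big\{\operatorname{median}(g_{S_1},g_{S_2},g_{S_3})^2\big\}\lesssim n\mathfrak r .\tag{S4}$$

*Step 1: the intercept.* Let $B=\lambda L$. Since $m/n\le\tau$, we have $B^2m\le n\mathfrak r$. Write $g_S=\gamma+g_0$, where $\gamma\in\mathbb R$ and $g_0\in2B\operatorname{conv}\mathcal H$. Set
$$\tilde g_S=[\gamma]_{2B}+g_0\in\mathcal G:=4B\operatorname{conv}\mathcal H,\qquad e_S=(|\gamma|-2B)_+ .$$
Because $|g_0|\le2B$, the identity $|g_S|=|\tilde g_S|+e_S$ holds at every $X$. Lemma S1.3 then shows that, for every fixed $S$,
$$\mathbb Ee_S^2\lesssim\mathfrak r,\qquad\mathbb E\sum_{i\in S}\tilde g_S(X^{(i)})^2\lesssim n\mathfrak r .\tag{S5}$$

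*Step 2: the mean absolute error within a group.* Fix $J\subseteq[n]$. Let $\delta_i\in\{0,1\}$ be independent fair coins and $S=\{i\in J:\delta_i=1\}$. Define the bounded nonrandom function
$$u_J(X)=\mathbb E|\tilde g_S(X)|,$$
where the expectation is over the coins and the training data. Write $u=u_J$ and $R^2=\sum_{i\in J}P_iu^2$. Fubini's theorem gives $R^2=\mathbb E\sum_{i\in J}P_i(u|\tilde g_S|)$. Therefore
$$R^2\le2\,\mathbb E\sum_{i\in S}(u|\tilde g_S|)(X^{(i)})+\mathbb E\sup_{g\in\mathcal G}\sum_{i\in J}\big\{P_i(u|g|)-2\delta_i(u|g|)(X^{(i)})\big\}.$$
By the Cauchy–Schwarz inequality and (S5), the first term is $\lesssim R\sqrt{n\mathfrak r}$.

In the second term, the summands are independent and centered for each $g$. Symmetrization, contraction and (S1) bound it by a constant times
$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_{i\in J}\varepsilon_i\delta_iu(X^{(i)})g(X^{(i)})\Big|\lesssim B\sqrt m\ \mathbb E\Big\{\sum_{i\in J}u(X^{(i)})^2\Big\}^{1/2}\le B\sqrt m\,R .$$
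Thus $R^2\lesssim R\sqrt{n\mathfrak r}$, that is,
$$\sum_{i\in J}P_iu_J^2\lesssim n\mathfrak r\qquad\text{for every }J.\tag{S6}$$

*Step 3: indices outside the group.* An index added to $J$ is discarded with probability $1/2$. Hence $u_{J\cup\{i\}}\ge u_J/2$ pointwise. The set $J_1\cup\{i\}$ has the law of $J_1$ given $i\in J_1$, an event of probability $1/3$. It follows that
$$\mathbb E\,P_iu_{J_1}^2\le4\,\mathbb E\,P_iu_{J_1\cup\{i\}}^2=12\,\mathbb E\big[\mathbf 1\{i\in J_1\}P_iu_{J_1}^2\big].$$
Summing over $i$ and using (S6) gives $\mathbb E\sum_{i=1}^nP_iu_{J_1}^2\lesssim n\mathfrak r$. The same holds for $J_2$ and $J_3$.

*Step 4: the median.* Any three real numbers satisfy
$$\operatorname{median}(a_1,a_2,a_3)^2\le|a_1a_2|+|a_1a_3|+|a_2a_3| .$$
Given the groups, the three fits are independent. For fixed $X$ and $a\ne a'$, Step 1 therefore gives
$$\mathbb E\big[\,|g_{S_a}(X)g_{S_{a'}}(X)|\ \big|\ J_1,J_2,J_3\big]\le\{u_{J_a}(X)+C\sqrt{\mathfrak r}\}\{u_{J_{a'}}(X)+C\sqrt{\mathfrak r}\}.$$
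The right side is $\lesssim u_{J_a}(X)^2+u_{J_{a'}}(X)^2+\mathfrak r$. Integrating against $\sum_iP_i$ and applying Step 3 proves (S4). ∎

## S2 Proof of the lower bound

### S2.1 A testing bound

We use the following form of Fano's method. Here $d_H$ denotes Hamming distance.

**Lemma S2.1.** Let $q\ge2$. Consider i.i.d. models indexed by $w\in\mathbb Z_q^M$, with a common covariate law and signals $\mu=f_w(X)$. Suppose that
$$\mathbb E(f_w-f_{w'})^2=2\Gamma\,d_H(w,w')/M .$$
If a uniformly drawn $w$ has mutual information at most $M(\log q)/12$ with the data, then every estimator has worst-case expected excess risk at least $\Gamma/16$.

The information condition holds if $\mathbb Ef_w^2\le\sigma^2M(\log q)/(6n)$ for all $w$.

*Proof.* Let $f_{\hat w}$ be closest to the estimator $\tilde f$ in mean square. The triangle inequality gives $\mathcal E(\tilde f)\ge\Gamma\,d_H(\hat w,w)/(2M)$.

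The coordinates of $w$ are independent, so $\sum_lI(w_l;\hat w_l)\le M(\log q)/12$. If $\mathbb P(\hat w_l\ne w_l)\le1/4$, data processing gives
$$I(w_l;\hat w_l)\ge\mathrm{KL}\{\mathrm{Ber}(3/4)\,\|\,\mathrm{Ber}(1/q)\}\ge(\log q)/6 .$$
Indeed, the divergence exceeds $0.13$ for $q=2$, and exceeds $\frac34\log q-0.57$ for $q\ge3$. At least half the coordinates therefore have error probability above $1/4$. Thus $\mathbb E\,d_H(\hat w,w)\ge M/8$, which proves the first claim.

The mutual information is at most the average divergence from the model with zero signal. That divergence equals $n\mathbb Ef_w^2/(2\sigma^2)$, which proves the second claim. ∎

### S2.2 A cyclic design

Put $d_0=\lfloor d/3\rfloor-1$ and $q=\lfloor p/s\rfloor$. The hypotheses $d\ge6$ and $p\ge2s^2$ give $d_0\ge d/8$ and $q\le p\le q^2$. Hence $d_0^2\log q\asymp m$.

Let $e_1,\dots,e_{d_0}$ be the standard basis of $\mathbb R^{d_0}$. For $\alpha=(\alpha_1,\alpha_2)\in[d_0]^2$, define the row
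$$x(\alpha,\vartheta,k,z)=(e_{\alpha_1},\ \cos\vartheta\,e_{\alpha_2},\ \sin\vartheta\,e_{\alpha_2},\ 1,\ k/s,\ z,\ 0,\dots,0)\in\mathbb R^d .$$
Call its first five parts $x',x'',x''',x_\circ,x_\bullet$. Let $\mathbf e$ be the unit vector that reads the coordinate $z$.

Given labels $w_{k,\alpha}\in\mathbb Z_q$, put $\vartheta_{k,\alpha}=2\pi w_{k,\alpha}/q$. Let $W_k$ represent the quadratic form
$$\sum_\alpha x'_{\alpha_1}\big(x''_{\alpha_2}\cos\vartheta_{k,\alpha}+x'''_{\alpha_2}\sin\vartheta_{k,\alpha}\big)-4(sx_\bullet-kx_\circ)^2 .$$
It gives the row $x(\alpha,\vartheta,k',z)$ the score
$$\cos(\vartheta-\vartheta_{k,\alpha})-4(k'-k)^2 .\tag{S7}$$

An observation has $s$ blocks of $q$ rows. Independently draw a uniform $\alpha$, a uniform shift $R\in\mathbb Z_q$, and an array of values $(z_{k,l})$ specified below. Place $x(\alpha,2\pi l/q,k,z_{k,l})$ at position $l+R\pmod q$ of block $k$. The $k$th active row is the row of block $k$ with $l=w_{k,\alpha}$.

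The covariate law does not depend on $w$. By (S7), each active row is always ranked first by its own head.

### S2.3 Completion of the proof

*Proof of Theorem 4.3(b).* We give five lower bounds. In what follows, the variables $\zeta$ are independent Rademacher signs.

*(i) Rare large signals.* Give all heads the same labels, $w_{k,\alpha}=w_\alpha$. Take $\beta_k=(L/s)\mathbf e$ and $z_{k,l}=\gamma\chi\zeta_l$. Here $\chi$ is an independent Bernoulli$(\rho)$ variable and $\gamma^2=\log(1+1/\rho)$. Then $\mathbb Ee^{z_{k,l}^2}=2$, so Assumption 4.2 holds.

The signal is $f_w=L\gamma\chi\zeta_{w_\alpha}$. The distance condition of Lemma S2.1 holds with $M=d_0^2$ and
$$\Gamma=L^2\rho\gamma^2\ge L^2\phi(\rho)/2 .$$
Given the covariates, each signal is zero if $\chi=0$ and takes at most two values if $\chi=1$. The mutual information is therefore at most $n\rho\log2$. Choosing $\rho=\min\{1,d_0^2(\log q)/(12n)\}$ gives a lower bound $\gtrsim L^2\phi(m/n)$.

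*(ii) Ranking errors.* Suppose $\eta>0$. Use design (i) with $q$ replaced by $2$, with $w=0$ and with $\rho=\eta/3$. When $\chi=1$, set the first $3d_0$ coordinates of every row to zero. Assumptions 4.1 and 4.2 still hold.

On $\{\chi=1\}$, the covariates are independent of the active position $R$. With conditional probability $1/2$, the two values in a block have opposite signs, and the signal then has conditional variance $L^2\gamma^2$. Every predictor thus has excess risk at least $L^2\rho\gamma^2/2\gtrsim L^2\phi(\eta)$.

*(iii) Noise.* Return to the general design of Section S2.2, with $z_{k,l}=\zeta_{k,l}/2$. Put
$$A_0^2=\frac{\sigma^2d_0^2\log q}{6n},\qquad A=\tfrac12\min(A_0,L),\qquad s_0=\min\{s,\max(1,\lfloor L/A_0\rfloor)\}.$$
Take $\beta_k=2A\mathbf e$ for $k\le s_0$. Give the remaining heads zero coefficients and fixed labels. Since $2As_0\le L$, Assumption 4.2 holds.

The signal is $f_w=A\sum_{k\le s_0}\zeta_{k,w_{k,\alpha}}$. Lemma S2.1 applies with $M=s_0d_0^2$ and $\Gamma=\mathbb Ef_w^2=s_0A^2$. Moreover,
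$$\Gamma\ge\tfrac18\min\{sA_0^2,LA_0,L^2\}\gtrsim\min\{\sigma^2sm/n,\ \sigma L\sqrt{m/n},\ L^2\}.$$
Write $\Lambda=nL^2/(\sigma^2d^2)$. If $\Lambda\le p^4$, this is a constant multiple of the second term of (4) or more.

*(iv) The additional logarithm.* Suppose $\Lambda>p^4$. We hide each signal at one of many rare points, a device that also produces the logarithm in Massart and Nédélec (2006).

Put $\bar q=\lfloor\Lambda^{1/4}\rfloor$, so that $\log\bar q\asymp\log(p+\Lambda)$. Take labels in $\mathbb Z_{\bar q}$, and draw $\alpha$ and $l\in\mathbb Z_{\bar q}$ independently and uniformly. Block $k$ now has two rows. The first is $x(\alpha,2\pi l/\bar q,k,\zeta_k/2)$. The second is zero except for $x_\circ=1$ and $x_\bullet=k/s$. The first row is active if $l=w_{k,\alpha}$, and the second is active otherwise.

Use the quadratic forms above with $\bar q$ in place of $q$, and subtract $\cos(\pi/\bar q)\|x'\|_2^2$. Under head $k$, the first row of block $k$ has a positive score if $l=w_{k,\alpha}$ and a negative score otherwise. The second row scores zero, and rows of other blocks score at most $-3$. Hence Assumption 4.1 holds.

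Take $\beta_k=2A\mathbf e$ for all $k$, where now
$$A^2=\frac{\sigma^2d_0^2\,\bar q\log\bar q}{6n}\le\frac{L^2}{6\sqrt\Lambda}\le\frac{L^2}{4s^2}.$$
Assumption 4.2 follows. The signal is $f_w=A\sum_k\zeta_k\mathbf 1\{l=w_{k,\alpha}\}$. Lemma S2.1 applies with alphabet size $\bar q$, with $M=sd_0^2$, and with
$$\Gamma=\mathbb Ef_w^2=\frac{sA^2}{\bar q}\gtrsim\frac{\sigma^2sd^2}{n}\log(p+\Lambda).$$

*(v) The mean.* In any of these designs, let $\beta_1$ be an arbitrary multiple of the unit vector reading $x_\circ$, and set the other coefficients to zero. Assumption 4.2 holds with all $L_k=0$. This is the normal location problem, whose minimax risk is $\sigma^2/n$.

Since $\phi$ is subadditive, the largest of these bounds is $\gtrsim\mathfrak r$. ∎

## S3 Proofs for prediction under score separation

*Proof of Corollary 4.4.* For the upper bound, apply Theorem 4.3(a) with $L=\max(1,K_XC_\beta)s\sqrt d$. Then $\sigma^2\le L^2/s$, so $\sigma^2/n\lesssim L^2\phi(m/n)$. If $n\le m$, the second term of (4) is at most $L^2=L^2\phi(m/n)$.

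Suppose $n>m$. The map $u\mapsto u\log(p+a/u)$ is increasing for $a>0$, and $s\le p$. The second term of (4) is therefore at most
$$\frac{L^2d^2}{n}\log\Big(p+\frac{ns}{d^2}\Big)\le\frac{L^2d^2}{n}\log\frac{2p^2n}{m}\lesssim L^2\phi(m/n).$$

For the lower bound, we check that designs (i) and (ii) lie in $\mathcal P_0$ for some $L\asymp s\sqrt d$. In both, all blocks have the same active position $u^*=w_\alpha+R$. It is independent of $(\alpha,\chi,\zeta)$, so the law of each active row does not depend on the locations.

Given the locations, the value coordinate is centered and has $\psi_2$-norm at most one. The other coordinates have Euclidean norm at most two. Multiply all rows by a small constant and adjust the $W_k$ and $\beta_k$ inversely. This meets the bounds $K_X$ and $C_\mu$. The bound on $\|\beta_k\|_2$ then holds if $L$ is a small constant multiple of $s\sqrt d$.

In design (i), head $k$ gives position $u$ of block $k'$ the score
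$$\cos\{2\pi(u-u^*)/q\}-4(k-k')^2 .$$
This is determined by the locations and has a positive gap. The separation condition therefore holds with $r$ equal to a quarter of the gap.

In design (ii), the conditional expected scores are $\pm(1-\rho)-4(k-k')^2$. Their gap is at least $2(1-\rho)\ge4\rho$. On $\{\chi=0\}$, which has probability $1-\eta/3$, every score is within $\rho$ of its expectation. We may therefore take $r=\rho$.

The bounds from (i) and (ii) complete the proof. ∎

*Proof of Proposition 4.5.* Put $g_i=z(X^{(i)};\theta)-\mu^{(i)}$ and
$$\mathcal E_n(\theta)=\frac1n\sum_i(g_i^2-2\xi^{(i)}g_i).$$
Then $\hat\theta$ minimizes $\mathcal E_n$, and $\mathbb E\,\mathcal E_n(\theta)=\mathcal E(\theta)$.

The first hypothesis gives $\sigma=O(1)$. It also shows that $G_i=\sup_\theta|g_i|$ has $\psi_2$-norm $O(1)$. We can thus choose $t\asymp1/\log n$ with
$$t\le1/(4\sigma^2),\qquad\mathbb E\,G_i^2\mathbf 1\{tG_i^2>2\}\le1/n .$$
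Integrate out the noise and use $e^{-u}\le1-u/2$ on $[0,1]$. This gives
$$\mathbb Ee^{-t(g_i^2-2\xi^{(i)}g_i)}\le\mathbb Ee^{-tg_i^2/2}\le\exp\{-\tfrac t4(\mathbb Eg_i^2-1/n)\}.$$
By independence, $\mathbb E\exp[nt\{\mathcal E(\theta)/4-\mathcal E_n(\theta)\}]\le e^{t/4}$.

The maximum of $\mathcal E/4-\mathcal E_n$ over the net therefore has mean $O(D\log^2n/n)$. The Lipschitz condition extends this bound to $\Theta$ at a cost of $O(1/n)$. Finally, $\mathbb E\,\mathcal E_n(\hat\theta)\le\inf_\theta\mathcal E(\theta)$. ∎

## S4 Proof of the localization theorem

*Proof of Theorem 4.7.* Condition on the training data and the random split. Deleting a row that a hard head does not select leaves the output of that head unchanged. So if $j_{i,k}\notin\hat{\mathcal S}(X^{(i)})$, then
$$\hat f(X^{(i)})=\hat f_{S_a}(X^{(i)}_{-k})\quad\text{for some }a\in\{1,2,3\}.$$
If the estimator outputs $\bar y$, the same statement holds with a constant function in place of the fits.

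Apply Assumption 4.6 to each of these functions. The probability that the row is missed while $|\hat f(X^{(i)})-\mu^{(i)}|\le t$ is at most $3t/\omega$. Markov's inequality and Theorem 4.3(a) now bound the average miss probability by
$$3t/\omega+C\mathfrak r/t^2 .$$
Taking $t=(\omega\mathfrak r)^{1/3}$ proves the upper bound.

For the lower bound, let $z_1,z_2$ be independent and uniform on $[0,1]$. Put $a=(\sigma^2/n)^{1/3}$ and $\chi=\mathbf 1\{|z_1-z_2|\le a\}$, so that $a\le\mathbb E\chi\le2a$. The two rows are
$$x_1=(z_1,1-\chi,\chi),\qquad x_2=(z_2,0,0),$$
and $\beta=(1,0,0)$. In the models $\pm$, the active row is the one ranked first by $W_\pm=\operatorname{diag}(0,1,\pm1)$. The two models disagree about the active row exactly when $\chi=1$.

Assumptions 4.1 and 4.2 hold with $\eta=0$, $c_1=1/2$ and $L=1$. In either model, the probability in Assumption 4.6 is at most
$$\mathbb P\{|z_1-G(z_2,0,0)|\le t\}+\mathbb P\{|z_2-G(z_1,0,1)|\le t\}\le4t .$$

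The Kullback–Leibler divergence between the two training laws is at most $n\cdot2a\cdot a^2/(2\sigma^2)=1$. By Pinsker's inequality, at every test input with $\chi=1$ the two error probabilities of any rule sum to at least $1-2^{-1/2}$. One of the two models therefore has error at least $(1-2^{-1/2})a/2$. ∎
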